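# Learning Ballistic Movements from Small Random Weights: One Unit Succeeds Half of the Time, Two Weakly Coupled Units Almost Always

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the network of Ritter and Schulten, each unit learns the matrix relating velocities to torque pulses from movements generated by its own current estimate. The rule has a continuum of wrong fixed points, and the known convergence proofs need either a good initial estimate or added exploration noise. We use neither. We start from small random matrices, and assume isotropic desired velocities and a gain that is small in dependence on the initial scale. In every dimension, and with probability tending to one, an isolated unit then learns an unknown invertible matrix if its initial determinant has the right sign, and otherwise misses exactly one direction. Its success probability thus tends to 1/2. For any connected network of two or more sufficiently weakly coupled units, the success probability tends to 1. Finally, on a regular, previously formed Kohonen map, weak cooperation learns every Lipschitz, uniformly invertible, configuration-dependent matrix. The error is within logarithmic factors of the best possible with a teacher.

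## 1. Introduction

A motor system that has no teacher must learn from its own movements. This is circular, because the movements are produced by the controller that is still to be learnt. A controller that never moves the limb in some direction receives no data about that direction. It is therefore not clear that goal-directed practice can succeed when it starts from ignorance.

Ritter and Schulten [1] met this problem when they attached linear maps to the units of a Kohonen network [2] in order to learn ballistic movements (see also [3]). They showed that an isolated unit converges if its initial relative error is below one, and that it can otherwise be attracted to a wrong fixed point. In their simulation, cooperation between neighbors cured this failure. Their explanation treats a target matrix that is the same for all units, and it requires the average initial error to be below a bound of about one. Sanger [4] later studied failure from large initial errors as a general feature of motor learning. Work on "goal babbling" [5,6] avoids it by adding noise to the motor commands, and for this modified scheme convergence is known in the linear case [6].

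We consider the unmodified rule, started from small random matrices that carry no information about the limb. In $n$ dimensions the relative error, as measured in [1], is then close to $\sqrt n$, so the results of [1] do not apply. We assume isotropic desired velocities, and take the initial scale, the gain and the coupling small, in this order. We prove three results.

1. For an isolated unit, the sign of one determinant is the only obstruction that survives. Its success probability tends to 1/2, whatever the dimension (Theorem 2).
2. One weakly coupled neighbor removes this obstruction, even if both units start with the wrong sign (Theorem 3).
3. A network whose Kohonen map is already formed and regular learns a Lipschitz, configuration-dependent matrix at nearly the optimal rate (Theorem 4 and its Corollary).

All three rest on an exact description of the limiting learning trajectory by successive blow-ups of a Riccati equation (Theorem 1).

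Learning in stages from small weights is known for gradient flows in linear networks [8,9]. So is the conservation of the sign of a determinant, together with the probability 1/2 that results from it [7]. Our main task is the converse, namely to show that nothing else goes wrong. The reason will be the antisymmetric part of the initial matrix, which turns wrongly directed movements around. Following a Riccati equation through its poles by a change of chart is a classical idea [10].

## 2. Model and Algorithm

A torque pulse $\tau\in\mathbb R^n$, $n\ge2$, applied at configuration $x$ gives the end effector the velocity $v=A_0(x)^{-1}\tau$. The matrix $A_0(x)$ is unknown. Each of $N$ units $y$ stores a configuration $\theta_y$ and a matrix $A(y)$. Trial $t$ of the algorithm of [1] has the following steps.

o) A configuration $x_t$ is presented. The unit $y^*$ whose $\theta_y$ is closest to it wins.

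i) The $\theta_y$ are moved by Kohonen's rule, or are kept fixed if the map is already formed.

ii) A desired velocity $u$ is drawn, the pulse $\tau=A(y^*)u$ is applied, and $v$ is observed. This gives
$$A^*=A(y^*)+\epsilon\,\big(\tau-A(y^*)v\big)v^T. \tag{1}$$

iii) With a neighborhood function $0\le h_t(y)\le1$, all units are updated by
$$A(y)\leftarrow A(y)+h_t(y)\big(A^*-A(y)\big). \tag{2}$$

We take $h_t(y^*)=1$. The updates of the other units are called *lateral*.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot\rangle$ for expectation. Inequalities between symmetric matrices refer to their quadratic forms, and a scalar stands for that multiple of the identity $I$. The following assumptions hold throughout.

* **(A)** $\|A_0(x)\|\le\Gamma$ and $\|A_0(x)^{-1}\|\le\Gamma$.
* **(B)** The desired velocities are independent and identically distributed (i.i.d.), with $|u|\le1$ and $\langle uu^T\rangle=\sigma I$, $\sigma>0$.
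* **(C)** The initial matrices are $\eta Z_y$. The $Z_y$ are i.i.d., have a bounded density of bounded support, and have positive determinant with probability 1/2. Independent entries uniform on $[-1,1]$ are an example.

The desired velocities, the initial matrices and the sequence $(x_t,y^*,h_t)$ are independent of one another. This is consistent with the algorithm, since steps o) and i) do not involve the matrices.

We always take $\epsilon\le1/9$ and $\eta\Gamma\sup\|Z_y\|\le1$. A third parameter $\kappa$ will measure the lateral coupling. A statement holds for *successively small* $\eta,\epsilon,\kappa$ if it holds whenever
$$0<\eta\le\eta_0,\qquad 0<\epsilon\le\epsilon_0(\eta),\qquad 0<\kappa\le\kappa_0(\eta,\epsilon).$$
The thresholds may depend on $n$, $\Gamma$, the distributions in (B) and (C), and the quantities fixed in the statement. They do not otherwise depend on $A_0$.

## 3. The Limiting Process and an Example

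We first describe the process that will turn out to govern an isolated unit with a constant $A_0$. Put
$$C=A_0^{-1}A,\qquad B=I-C,\qquad X=A_0^{-1}Z .$$
Then $v=Cu$ and $C(0)=\eta X$, and the aim is $B=0$. Eq. (1) becomes
$$B^*=F(B,u):=B\,(I-\epsilon vv^T). \tag{3}$$
Averaging over $u$ and using the slow time $s=\eta\epsilon\sigma t$ gives
$$\eta\,C'=BCC^T=CBC^T,\qquad C(0)=\eta X, \tag{4}$$
where a prime denotes $d/ds$. While $C=\eta Y$ is small, this is close to the Riccati equation
$$Y'=YY^T. \tag{5}$$

Write $Y=H+W$ with $H$ symmetric and $W$ antisymmetric. Under (5), $W$ is constant and $H$ increases. Choose $\Lambda$ with $H(0)+\Lambda\ge1$. The resolvent $R=(H+\Lambda)^{-1}$ decreases and obeys
$$R'=-MM^T,\qquad M=I-\Lambda R+RW. \tag{6}$$

The *deflation process* of $X$ consists of a subspace $U(s)$ and an operator $Y(s)$ on it. It starts from $U=\mathbb R^n$, $Y=X$, and follows (5). If the solution blows up at a finite time, then $R$ has a singular limit $R_*$. At this *jump time* we replace

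* $U$ by the range of $R_*$,
* $H$ by $R_*^{-1}-\Lambda$, the inverse being taken on this range,
* $W$ by its compression to this range.

We then continue with (5) on the smaller space. The result does not depend on $\Lambda$, because the resolvent for $\Lambda+a$ is $R(I+aR)^{-1}$. There are at most $n$ jumps. We shall see that $U(s)$ is the space of directions not yet learnt.

For the planar arm the process can be computed. Let
$$X=\begin{pmatrix}x_1&\omega\\-\omega&x_2\end{pmatrix},\qquad x_1>x_2,\quad\omega>0 .$$
The matrix $\tilde H=e^{-sW}He^{sW}$ obeys $\tilde H'=\tilde H^2+\omega^2$. Its eigenvalues are $\omega\tan(\omega s+\varphi_i)$ with $\varphi_i=\arctan(x_i/\omega)$. The first blows up whatever the signs of the $x_i$. At that moment the second has the value
$$\omega\cot(\varphi_1-\varphi_2)=\frac{\det X}{x_1-x_2}.$$
From then on it obeys $Y'=Y^2$, so it blows up exactly when $\det X>0$.

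Take for instance $x_1=-1$, $x_2=-2$, $\omega=1$. Initially every movement makes an obtuse angle with the desired one. Yet both directions are learnt, at $s=3\pi/4$ and $s=3\pi/4+1/3$. With $\omega=0$ neither would be.

## 4. Analysis of an Isolated Unit

We begin with three properties of a single step. The identity used for the first two is the matrix form of Eq. (13) of [1].

**Lemma 1:** Let $\|B\|\le2$ and $B^*=F(B,u)$.

a) $B^*B^{*T}\le BB^T$.

b) $\langle\|B^*\|_F^2\rangle\le\|B\|_F^2-\epsilon\sigma\|BC\|_F^2$. If $\|B\|\le\rho<1$, this is at most $\big(1-\epsilon\sigma(1-\rho)^2\big)\|B\|_F^2$.

c) $\det(I-B^*)$ has the sign of $\det C$.

**Proof:** We have $|v|\le3$, hence $\epsilon|v|^2\le1$, and
$$B^*B^{*T}=BB^T-\epsilon\,(2-\epsilon|v|^2)\,(Bv)(Bv)^T .$$
This gives a). Taking the trace and averaging gives b), since the singular values of $C$ are at least $1-\rho$ when $\|B\|\le\rho$. For c), note that $I-B^*=C(I+\epsilon Bu\,v^T)$. The second factor has determinant $1+\epsilon v^TBu\ge1/3$. ∎

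The flow (4) behaves in the same way. Since $\eta(BB^T)'=-2BCC^TB^T$, the norm $\|B\|$ does not increase and the solution exists for all $s\ge0$. By Liouville's formula, $\det C$ keeps its sign.

**Theorem 1:** Let $X$ be any matrix, let $C_\eta$ solve (4), and let $\Pi(s)$ be the orthogonal projection onto the space $U(s)$ of the deflation process. If $s>0$ is not a jump time, then as $\eta\to0$
$$C_\eta(s)\to I-\Pi(s),\qquad \eta^{-\dim U(s)}\det C_\eta(s)\to\det Y(s). \tag{7}$$
The determinant on the zero space is taken to be 1.

**Proof:** We work on an arbitrary interval $[0,T]$ and write $K$ for constants depending on $X$ and $T$. Split $C=S+\Omega$ into its symmetric and antisymmetric parts. Eq. (4) becomes
$$\eta S'=C(I-S)C^T,\qquad \eta\,\Omega'=-C\Omega C^T. \tag{8}$$

*Step 1: a priori bounds.* Since $\|B\|\le1+\eta\|X\|$, the eigenvalues $\lambda_i$ of $S$ lie in $[-\eta\|X\|,\,2+\eta\|X\|]$. In particular $\lambda_i\lambda_j\ge-K\eta$. In an eigenbasis of $S$, and using $\mathrm{Tr}\,S\Omega^3=0$, we find
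$$\frac\eta2\big(\|\Omega\|_F^2\big)'=-\sum_{ij}\lambda_i\lambda_j\Omega_{ij}^2-\|\Omega^2\|_F^2\le K\eta\|\Omega\|_F^2 .$$
Gronwall's inequality gives
$$\|\Omega\|\le K\eta. \tag{9}$$

The first equation of (8) can be written as
$$\eta S'=S^2(I-S)+[\Omega,\,S(I-S)]+\Omega^T(I-S)\Omega .$$
As $S$ is symmetric and analytic in $s$, its eigenvalues and eigenvectors can be chosen analytic (Rellich's theorem). The commutator has zero diagonal in an eigenbasis. Therefore
$$|\eta\lambda_i'-\lambda_i^2(1-\lambda_i)|\le K\eta^2. \tag{10}$$
This gives $\lambda_i'\le K\eta$ whenever $\lambda_i\ge1$, so $\lambda_i\le1+K\eta$ throughout. Consequently $S(I-S)\ge-K\eta$.

By (9) we have $BC^T=S(I-S)+O(\eta)$, and hence
$$\eta\,(CC^T)'=C\,(BC^T+CB^T)\,C^T\ge-K\eta\,CC^T .$$
For every vector $w$ it follows that
$$|C(s_1)^Tw|\le K\,|C(s_2)^Tw|\qquad(s_1\le s_2\le T). \tag{11}$$
Thus a direction in which the movements are small now has had small movements at all earlier times.

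*Step 2: compactness.* Put $\Lambda=\|X\|+1$, $R_\eta=(S/\eta+\Lambda)^{-1}$ and $W_\eta=\Omega/\eta$. Then $0<R_\eta\le I$, and (8) gives
$$R_\eta'=-M_\eta(I-S)M_\eta^T,\qquad M_\eta=R_\eta C/\eta=I-\Lambda R_\eta+R_\eta W_\eta. \tag{12}$$
By (9) the right side is bounded uniformly in $\eta$. Every sequence $\eta\to0$ therefore has a subsequence along which $R_\eta$ converges uniformly to a continuous $R\ge0$. Since $I-S\ge-K\eta$, this limit is nonincreasing.

The range $V(s)$ of $R(s)$ is then nonincreasing as well. By continuity of $R$, it is constant on each of finitely many consecutive intervals, each of which contains its left end. Let $s$ be an interior point of one of them. Write $P$ for the orthogonal projection onto $V(s)$ and $q$ for its rank.

*Step 3: large eigenvalues reach one.* Choose $s_1<s$ in the same interval. At $s_1$, $n-q$ eigenvalues of $R_\eta$ tend to zero. So $n-q$ eigenvalues of $S$ exceed $L_\eta\eta$, for some $L_\eta\to\infty$.

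Fix $0<\gamma<1$. For small $\eta$, (10) gives $\eta\lambda'\ge\gamma\lambda^2/2$ as long as $L_\eta\eta\le\lambda\le1-\gamma$. These eigenvalues therefore pass $1-\gamma$ within time $2/(\gamma L_\eta)$ and cannot return. At time $s$ they tend to 1.

The other $q$ eigenvalues of $S(s)$ are $O(\eta)$, because $q$ eigenvalues of $R_\eta(s)$ stay away from zero. Their spectral projection $P_\eta$ tends to $P$. Together with (9), this shows
$$S(s)\to I-P,\qquad C(s)\to I-P. \tag{13}$$

*Step 4: the antisymmetric part is conserved on $V$.* By (9) and the definition of $P_\eta$, we have $\|C(s)^TP_\eta\|=O(\eta)$. By (11) the same bound holds at all earlier times, with this same $P_\eta$. Then (8) and (9) give
$$\|P_\eta(\Omega(s)-\Omega(0))P_\eta\|\le\frac1\eta\int_0^s\|C^TP_\eta\|^2\,\|\Omega\|=O(\eta^2).$$
Let $W_0$ be the antisymmetric part of $X$. Dividing by $\eta$, we obtain
$$PW_\eta(s)P\to W:=PW_0P. \tag{14}$$

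*Step 5: the limit.* Since $R=RP$, (14) implies $M_\eta P\to M:=P-\Lambda R+RW$. By (13) and dominated convergence, (12) becomes $R'=-MM^T$ on the interval. This is (6) on the space $V$. Hence $Y=R^{-1}-\Lambda+W$ solves (5) on $V$.

This solution blows up exactly when $R$ loses rank. At such a time, the continuity of $R$ and (14) give precisely the new initial data prescribed in Section 3. By induction over the intervals, $V=U$ and $Y$ is the deflation process. The limit does not depend on the subsequence, so (13) proves the first part of (7).

With respect to the projections $I-P_\eta$ and $P_\eta$, we now have
$$C(s)=\begin{pmatrix}I+o(1)&O(\eta)\\O(\eta)&\eta Y_\eta\end{pmatrix},\qquad Y_\eta\to Y(s).$$
Taking the Schur complement gives $\det C=(1+o(1))\,\eta^q\det(Y_\eta+O(\eta))$. This is the second part. ∎

For special $X$, such as negative definite symmetric matrices, the process stalls on a space of large dimension. We show next that this has probability zero.

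**Lemma 2:** For almost every $X$, the deflation process arrives at a line $\ell(X)$ on which $Y\ne0$. For $n\ge2$, any given line equals $\ell(X)$ only for a null set of $X$.

**Proof:** We use induction on $n$. The first claim is trivial for $n=1$. For $n\ge2$, almost every $X$ has $W\neq0$, and (5) gives
$$(\mathrm{Tr}\,H)'=\|H\|_F^2+\|W\|_F^2\ge\frac1n(\mathrm{Tr}\,H)^2+\|W\|_F^2 .$$
Hence the solution blows up in finite time.

It suffices to fix an integer $\Lambda$ and to consider $\|X\|<\Lambda-1$. There $(R,W)$ are smooth coordinates. Eq. (6), with $W'=0$, is a polynomial vector field on the whole $n^2$-dimensional space of pairs $(R,W)$. Call its flow $\Phi_s$. At the first jump the trajectory lies in one of the manifolds
$$\Sigma_j=\{R\ge0,\ \dim\ker R=j\},\qquad \dim\Sigma_j=n^2-j(j+1)/2,\quad j\ge1 .$$

Let $\mathcal Z$ be a null subset of $\Sigma_1$. The starting points that arrive in $\mathcal Z\cup\Sigma_2\cup\dots\cup\Sigma_n$ form a null set. Indeed, they lie in the images of $\mathcal Z\times\mathbb R$ and of the $\Sigma_j\times\mathbb R$, $j\ge2$, under the map $(z,s)\mapsto\Phi_{-s}(z)$, which is smooth where defined. The first of these sets is null in a manifold of dimension $n^2$, and the others have smaller dimension.

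On $\Sigma_1$, let $p$ be a unit vector spanning $\ker R$, and choose locally a smooth orthonormal frame of $p^\perp$. Local coordinates on $\Sigma_1$ are then $p$, the vector $Wp\in p^\perp$, and the deflated operator $Y_1$ on $p^\perp$. The rest of the process depends only on $Y_1$. By induction and Fubini's theorem, the points of $\Sigma_1$ whose $Y_1$ violates the first claim form a null set. This proves the first claim.

For the second, note that $\ell(X)\perp p$. The points of $\Sigma_1$ with $p$ orthogonal to a given line are again a null set. ∎

On the line $\ell(X)$ the number $Y$ obeys $Y'=Y^2$. By (7) and the conservation of the sign of $\det C$, it has the sign of $\det X$. It therefore blows up if $\det X>0$, and exists forever if $\det X<0$. Define
$$Q(X)=\begin{cases}0,&\det X>0,\\ \text{the orthogonal projection onto }\ell(X),&\det X<0.\end{cases}$$
We have shown that, for almost every $X$ and every $s$ beyond the last jump,
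$$I-C_\eta(s)\to Q(X). \tag{15}$$

To return to the random rule (3) we use the averaging principle [11] in the following form. Let $\xi_{t+1}=\xi_t+\alpha f(\xi_t,\omega_t)$ with i.i.d. $\omega_t$, and let $\bar\xi$ solve $\dot{\bar\xi}=\langle f(\bar\xi,\omega)\rangle$ from the same starting point. Suppose both stay in a compact convex set on which $f$ is bounded and uniformly Lipschitz. Then, for fixed $T$ and uniformly in the starting point,
$$\big\langle|\xi_{\lfloor T/\alpha\rfloor}-\bar\xi(T)|\big\rangle=O(\sqrt\alpha). \tag{16}$$
(The fluctuations add up to a martingale of variance $O(\alpha)$, and Gronwall's inequality gives the claim.)

**Lemma 3:** Fix $\beta>0$. For successively small $\eta,\epsilon$ there is an integer $k_0$ such that, for every $A_0$ obeying (A), an isolated unit satisfies $\|B-Q(X)\|\le\beta$ after $k_0$ trials with probability at least $1-\beta$.

**Proof:** By (A) and (C), all possible laws of $X$ are bounded by one multiple of Lebesgue measure on one ball. The following choices can therefore be made uniformly in $A_0$.

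Choose $s$ beyond the last jump with probability at least $1-\beta/3$. By (15), for all small $\eta$ we then have $\|I-C_\eta(s)-Q(X)\|\le\beta/2$ with probability at least $1-2\beta/3$. Finally apply (16) on the set $\|B\|\le2$, with $\alpha=\epsilon$ and $k_0=\lfloor s/(\eta\epsilon\sigma)\rfloor$. ∎

**Theorem 2:** Fix $0<\beta<1$ and let $A_0$ be constant. For successively small $\eta,\epsilon$, an isolated unit behaves as follows with probability at least $1-\beta$.

* If $\det A(0)$ and $\det A_0$ have the same sign, then $A(t)\to A_0$.
* If the signs differ, then every limit point of $B(t)$ is a (possibly oblique) projection of rank one.

The probability that $A(t)\to A_0$ lies between $\frac12-\beta$ and $\frac12$.

**Proof:** By Lemma 1b, $\sum_t\|B-B^2\|_F^2$ has finite expectation. Almost surely, all limit points of $B(t)$ are therefore projections. A projection of rank $r$ has $r$ singular values that are at least 1.

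On the event of Lemma 3, $B(k_0)$ has at most $\mathrm{rank}\,Q(X)$ singular values above $\beta$. By Lemma 1a the singular values never increase. So the limit points have rank zero if $\det X>0$, and rank at most one otherwise. If $\det X<0$, which has probability 1/2, Lemma 1c excludes the limit point $B=0$. ∎

In summary, the rule has wrong fixed points missing any number of directions, but from small random weights only those missing a single direction are reached with appreciable probability. One bit of knowledge about the limb, the sign of $\det A_0$, would be enough to avoid them.

## 5. Convergence due to Cooperation

We now show that a network does not need this bit. The argument of [1] averages the norms of the error matrices. That cannot explain how two failed units rescue each other, since both have error norm at least one. We average the matrices $BB^T$ instead, which record the direction in which a unit fails.

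We begin with a constant $A_0$ and write $B_y$ for the error of unit $y$. If unit $z$ wins, (2) replaces $B_y$ by $(1-h)B_y+hF(B_z,u)$, where $h=h_t(y)$. The function $B\mapsto|B^Tw|^2$ is convex for every $w$. With Lemma 1a this gives
$$(B_yB_y^T)_{\rm new}\le(1-h)\,B_yB_y^T+h\,B_zB_z^T. \tag{17}$$

**Theorem 3:** Let $A_0$ be constant. Fix $\beta>0$ and a network of $N\ge2$ units whose winners are i.i.d. with probabilities $\pi_y>0$. Let the lateral weights be $h_t(y)=\kappa\,g(y,y^*)$, where $0\le g\le1$ is symmetric and the pairs with $g>0$ form a connected graph. Then, for successively small $\eta,\epsilon,\kappa$, all matrices $A(y)$ converge to $A_0$ with probability at least $1-\beta$.

**Proof:** Put $Q_y=Q(A_0^{-1}Z_y)$ and single out two units, 1 and 2. By Lemma 2 and independence, $Q_1$ and $Q_2$ almost surely do not project onto the same line. Hence there is $\gamma>0$ such that
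$$\|Q_1+Q_2\|\le2-\gamma \tag{18}$$
with probability at least $1-\beta/4$. As in Lemma 3, $\gamma$ can be chosen independently of $A_0$.

Define $(G_zf)(y)=g(y,z)\big(f(z)-f(y)\big)$. The matrix $G=\sum_z\pi_zG_z$ generates an irreducible Markov chain, so all entries of $e^G$ exceed some $2c>0$. Choose $\beta_1\le\min\big(c\gamma/8,\ \beta/(4N)\big)$, and take $\eta,\epsilon,k_0$ from Lemma 3 with $\beta_1$ in place of $\beta$. Choose $t_0$ such that, with probability at least $1-\beta/4$, every unit has won $k_0$ times by trial $t_0$.

For $\kappa=0$, Lemmas 3 and 1a give $B_yB_y^T\le Q_y+3\beta_1$ for all $y$ at trial $t_0$, with probability at least $1-\beta/2$. The state at $t_0$ is a polynomial in $\kappa$ with bounded coefficients. For small $\kappa$ we therefore have, on the same event,
$$B_yB_y^T\le Q_y+4\beta_1\quad\text{for all }y. \tag{19}$$

Iterate (17) over the next $\lfloor1/\kappa\rfloor$ trials. At their end,
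$$B_yB_y^T\le\sum_zp(y,z)\,(Q_z+4\beta_1),$$
where $p$ is the product of the stochastic matrices $I+\kappa G_{y^*}$ of these trials. By (16), $p\to e^G$ in probability as $\kappa\to0$. So for small $\kappa$ all entries of $p$ exceed $c$, with probability at least $1-\beta/4$. By (18),
$$B_yB_y^T\le(1-2c)+c\,(Q_1+Q_2)+4\beta_1\le1-c\gamma/2 .$$

Thus, with probability at least $1-\beta$, all units lie in a ball $\|B\|\le\rho<1$. By (17) they stay there. Condition on this state and put $e_y(t)=\langle\|B_y(t)\|_F^2\rangle$. Convexity and Lemma 1b give
$$e_y(t+1)\le\big(1-\pi_y\,\epsilon\sigma(1-\rho)^2\big)\max_ze_z(t).$$
The $e_y(t)$ are therefore summable, and $B_y(t)\to0$ almost surely. ∎

Some restriction on the coupling is necessary. If $h_t\equiv1$, all units coincide after the first trial, and Lemma 1c limits the success probability to 1/2. Weak coupling leaves the units time to fail in different directions.

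We now let $A_0$ depend on the configuration, as it does for a real arm. We condition on the sequence $(x_t,y^*,h_t)$ and regard it as given. Each unit has a fixed reference configuration $\theta_y$, and we put
$$B_y=I-A_0(\theta_y)^{-1}A(y).$$
The trials are divided into consecutive *sweeps*, subject to three conditions.

* **(L)** $\|A_0(x_t)-A_0(\theta_y)\|\le\delta$ whenever $h_t(y)>0$.
* **(S1)** In each sweep, each unit wins between $k$ and $Dk$ times.
* **(S2)** In each sweep, the lateral weights $h_t(y)$ received by each unit $y$ add up to between $\kappa/D$ and $\kappa$. The trials won by any single other unit contribute at most $\kappa/m$ to this sum.

The number $m$ measures how many neighbors a unit has. We need neither symmetric neighborhoods nor equal winning frequencies.

**Theorem 4:** Fix $D\ge1$. For successively small $\eta,\epsilon,\kappa$ there are $c,K>0$ and an integer $J$, independent of the network and of $A_0$, with the following property. Suppose (L), (S1) and (S2) hold during $J+1+j$ sweeps, with $k\ge K$ and $k\delta\le c$. Then at the end of these sweeps
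$$\max_y\|B_y\|\le2^{-j}+Kk\delta \tag{20}$$
with probability at least $1-Ne^{-cm}-jNe^{-ck}$.

**Proof:** Let $z$ be the winner and suppose $\|B_z\|\le2$. If $h=h_t(y)>0$, then (A) and (L) show that $A_0(x_t)^{-1}$ and $A_0(\theta_y)^{-1}$ are within $2\Gamma^2\delta$ of $A_0(\theta_z)^{-1}$. The update is polynomial in these matrices, so
$$B_y\leftarrow(1-h)B_y+h\big(F(B_z,u)+E\big),\qquad\|E\|_F\le K_1\delta, \tag{21}$$
with $K_1=K_1(n,\Gamma)$. Put
$$b_y=\|B_y\|,\qquad\Delta=4DkK_1\delta,\qquad\gamma=\frac1{1600D},\qquad J=\Big\lfloor\frac1{16\kappa}\Big\rfloor .$$
Take $\eta$ so small that $b_y\le1+\gamma$ initially. Take $\kappa\le\min\big(1/32,\,1/(4\sqrt n)\big)$, so that $1/32\le J\kappa\le1/16$. Take $c$ so small that $(J+1)\Delta\le\gamma/2$.

During one sweep the largest error, in either matrix norm, grows by at most $\Delta$, as long as (21) applies. This follows by induction over the trials. The excess of a unit over the initial maximum grows by at most $K_1\delta$ at a win, and by at most $h(\Delta+K_1\delta)$ at a lateral update. The total is at most
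$$\tfrac14\Delta+\tfrac54\kappa\Delta\le\Delta. \tag{22}$$
In particular, $b_y\le1+2\gamma$ throughout the first $J+1$ sweeps.

*Step 1: many units succeed alone.* For each $y$, consider an isolated unit with target $A_0(\theta_y)$, started from $\eta Z_y$ and driven by the desired velocities of the first $k_0$ wins of $y$. Here $k_0$ comes from Lemma 3 with $\beta=1/10$, and we take $K\ge k_0$. Call $y$ *good* if this isolated unit ends with error at most $1/10$. These events are independent for different $y$, and each has probability at least $2/5$.

Let $L\ge1$ be a Lipschitz constant of $F(\cdot,u)$ on $\|B\|\le2$. A lateral update moves $B_y$ by at most $3h$. At its $k_0$-th win, the true unit therefore differs from the isolated one by at most $L^{k_0}(\Delta+3\kappa)$. This is below $1/10$ if $\kappa$ and $c$ are small.

Afterwards a lateral update raises $b_y$ by at most $2h$, and a win by at most $K_1\delta$. Throughout sweeps $2,\dots,J+1$, every good unit thus satisfies
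$$b_y\le\tfrac15+2(J+1)\kappa+\gamma\le\tfrac12 .$$

*Step 2: they rescue the others.* Fix any unit $y$. Let $w_z$ be the lateral weight it receives from unit $z$ in these $J$ sweeps, and let $w=\sum_zw_z$. By (S2),
$$J\kappa/D\le w\le1/16,\qquad w_z\le J\kappa/m .$$
By Hoeffding's inequality [12], the good units contribute at least $w/5\ge1/(160D)$, except with probability at most
$$\exp\Big(-2(w/5)^2\Big/\sum_zw_z^2\Big)\le e^{-2m/(25D)} .$$

Consider $d_y=1+2\gamma-b_y\ge0$. By (21), a win lowers $d_y$ by at most $K_1\delta$. A lateral update from $z$ leaves it at least $(1-h)d_y+hd_z-hK_1\delta$. The product of all lateral factors $1-h$ is at least $15/16$, good units have $d_z\ge1/2$, and the terms containing $\delta$ add up to at most $\gamma$. At the end of sweep $J+1$ we obtain
$$d_y\ge\frac{15}{16}\cdot\frac12\cdot\frac1{160D}-\gamma\ge3\gamma .$$
Hence $b_y\le1-\gamma$ for all $y$, except with probability at most $Ne^{-2m/(25D)}$.

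*Step 3: contraction.* Suppose a sweep starts with $b:=\max_yb_y\le1-\gamma$. By (22), all $b_y$ stay at most $1-\gamma/2$ during it. Let $\zeta_y$ be the product of the ratios $\|F(B_y,u)\|_F/\|B_y\|_F\le1$ over the wins of $y$ in this sweep, with $0/0$ read as 0. Lemma 1b and successive conditioning give
$$\langle\zeta_y^2\rangle\le e^{-\epsilon\sigma\gamma^2k/4}.$$
Therefore $\zeta_y\le1/(4\sqrt n)$ for all $y$, except with probability at most $16nNe^{-\epsilon\sigma\gamma^2k/4}$.

The Frobenius norms at the start of the sweep are at most $\sqrt n\,b$. By (21) and (22), at its end
$$b_y\le\|B_y\|_F\le(\zeta_y+\kappa)\sqrt n\,b+\Delta\le\tfrac12b+\Delta .$$
This is again below $1-\gamma$, so the argument can be repeated. After $j$ such sweeps, $b\le2^{-j}+2\Delta$. Adding the exceptional probabilities, and enlarging $K$ and reducing $c$ if necessary, proves the theorem. ∎

We apply this to a cubic grid of $N$ units covering the workspace $[0,1]^d$, with i.i.d. configurations and fixed $\theta_y$. Call the map *regular* if, for an integer $K_0$ independent of $N$,

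* the $\theta_y$ of grid neighbors are at most $K_0N^{-1/d}$ apart,
* every configuration is within $K_0N^{-1/d}$ of the $\theta_y$ of its winner,
* all winning probabilities lie between $1/(K_0N)$ and $K_0/N$.

**Corollary:** Let the map be regular, and let $A_0(x)$ be Lipschitz and obey (A). There are $\eta,\epsilon$ independent of $N$, and a time-independent neighborhood function for each $N$, all depending on $A_0$ only through $\Gamma$, with the following property. For large $N$, after $O(N\log^2N)$ trials and with probability at least $1-1/N$,
$$|v-u|=O\big(N^{-1/d}(\log N)^{1+1/d}\big)$$
simultaneously for all configurations and all desired velocities with $|u|\le1$.

**Proof:** Put $D=4\cdot3^dK_0^2$ and use sweeps of $2K_0kN$ trials. By the Chernoff bounds, a given unit wins between $k$ and $4K_0^2k$ times in a given sweep, except with probability at most $2e^{-k/4}$.

Let $m=\varrho^d$. Give the lateral weight $\kappa/(Dmk)$ to all units within $\varrho$ grid steps of the winner in every coordinate. Each unit then has between $m$ and $3^dm$ neighbors, so (S1) and (S2) follow. Condition (L) holds with $\delta=O(\varrho N^{-1/d})$.

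Take $k$ and $m$ of order $\log N$ with large constants, and $j=\lceil\log_2N\rceil$. Then (20) gives the bound at the configurations $\theta_y$. Passing from $\theta_y$ to any configuration won by $y$ adds $O(\delta)$. ∎

In terms of the number $t$ of trials, the error is $t^{-1/d}$ up to logarithmic factors. A teacher who revealed the whole matrix $A_0(x_t)$ at every trial could not improve this exponent. If the workspace is cut into about $2t$ equal cubes, one of them is missed with probability at least about 1/2, and a Lipschitz perturbation of height proportional to $t^{-1/d}$ inside it goes unnoticed.

## 6. Conclusion

We have shown that the rule of Ritter and Schulten can learn an unknown limb with no teacher, no exploration noise and no informative starting estimate. From small random weights an isolated unit acquires one direction after another, and only the last depends on the sign of a determinant. Weak cooperation supplies that last direction, because different units miss different ones. On a regular map, cooperation also gives nearly optimal learning of configuration-dependent dynamics.

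The results have definite limits. The initial scale, the gain and the coupling are taken small in that order, and the compactness argument gives no numerical thresholds. Isotropy of the desired velocities is used in (4). The formation of a regular Kohonen map is assumed, and Theorem 4 concerns a finite period of training. Explicit thresholds and anisotropic desired velocities remain open.
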